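\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\md}[2]{\left\langle\tfrac{#1+#2}{2}\right\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title{The Speed of Random Pairwise Gossip in Nonpositively Curved Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For real-valued data, the speed of random pairwise gossip is given by the spectral gap of the network. The algorithm extends to geodesic metric spaces, with midpoints in place of averages, and is known to converge in nonpositive curvature. We ask how much of its speed survives. The two classical notions of nonpositive curvature give very different answers. In $CAT(0)$ spaces, the loss on $N$ agents is at most a factor of order $\log^2N$, and this is attained. In Busemann spaces it can be polynomial. On the complete graph, where $CAT(0)$ data need $O(N)$ exchanges and data in a normed space $O(N\log N)$, the worst case over Busemann spaces is $N^{3/2}$ up to logarithmic factors. A single complete Busemann space requires $\Omega(N\sqrt\delta)$ exchanges on every network of minimum degree $\delta$, and $N^{1+c}$ on a family of bounded-degree expanders. The lower bounds come from an exact description of the worst case: for every sequence of exchanges, it is the value of an optimal coupling problem for two random walkers.
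\end{abstract}

\section{Introduction}

In a gossip protocol, neighboring agents repeatedly replace their two values by a common one until the network reaches a consensus. When the values are real and the common value is their average, the number of exchanges needed is determined by a spectral gap \cite{boyd}. Networks can therefore be designed without reference to the data: a well-connected graph is a fast one.

Many kinds of data cannot be averaged, and consensus algorithms have been developed for Riemannian manifolds \cite{bonnabel,tron}. Bellachehab and Jakubowicz \cite{bj} observed that no differential structure is needed. Their agents move to the geodesic midpoint of their values, and the $CAT(0)$ inequality alone yields exponential convergence. Their rate is bounded in terms of the size, degree and diameter of the graph rather than its spectrum. Matei, Somarakis and Baras \cite{msb} proved convergence of a gossip algorithm in the wider class of convex metric spaces, with upper bounds on moments for the complete graph. Their setting includes the spaces of nonpositive curvature in the sense of Busemann, a class containing both $CAT(0)$ spaces and strictly convex normed spaces. These works leave open whether a large spectral gap still makes gossip fast.

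We show that the answer is yes for $CAT(0)$ spaces, up to a sharp factor $\log^2N$, and no for Busemann spaces. The $CAT(0)$ part is short. We identify the convergence time with a nonlinear spectral gap in the sense of \cite{mn}, and then apply a theorem of Bourgain \cite{bourgain} and a construction of Gromov and Kondo \cite{kondo}.

The Busemann part is the main contribution. On the complete graph, gossip is fast in $CAT(0)$ spaces because each exchange dissipates variance, and fast in normed spaces because averages can be rearranged. Busemann's axiom provides neither mechanism. Using convexity one variable at a time bounds the number of exchanges by about $N^2$. We prove that the true exponent is $3/2$. To do so, we trace two values backward in time along random walks, as is usual for the averaging process \cite{al}. Any coupling of the two walks that does not anticipate their future bounds the distance between the two values. We show that nothing better is true, by building a complete Busemann space in which the best such bound is nearly attained. The exponent then comes from a birthday problem.

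The closest earlier construction is the free midpoint space of Basso, Krifka and Soultanis \cite{bks}, designed for a question on convex hulls. Its metric is defined by a recursion, of which ours is a continuous version. Its midpoints are not unique, so it is not a Busemann space. We obtain uniqueness, including in the completion, by mapping our space into a sequence of Hadamard manifolds. Similar recursions appear in Vershik's iterated Kantorovich metrics \cite{vershik}, and it is known that nonanticipating couplings can be much slower than mixing \cite{kr}.

Sections~\ref{sec:frame} and~\ref{sec:algo} fix the model and the algorithm. Section~\ref{sec:conv} contains the results, and Section~\ref{sec:concl} the remaining questions. The extremal space is constructed in the Appendix.

\section{Framework}\label{sec:frame}

\subsection{Notations}
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We have not tried to optimize them. For a tuple $x$ of points in a metric space, $\diam(x)$ is the largest distance between two of its entries.

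\subsection{Network}
The network is a connected undirected graph $G=(V,E)$, with $V=\{1,\dots,N\}$, $N\ge2$, and minimum degree $\delta$. The complete graph is $K_N$. By the \emph{LPS graphs} we mean an infinite family of connected $6$-regular graphs with second adjacency eigenvalue at most $2\sqrt5$ and girth at least $c\log N$, as constructed in \cite{lps}.

\subsection{Time and communication}
We use the model of \cite{boyd,bj} and count time in exchanges, also called \emph{steps}. At step $k$, a uniformly random agent $V_k$ contacts a uniformly random neighbor $W_k$. Different steps are independent. The edge $\{v,w\}$ is thus used with probability $p_{vw}=\frac1N\big(\frac1{\deg v}+\frac1{\deg w}\big)$.

\subsection{Data}
Geodesics are minimizing, have constant speed and are defined on $[0,1]$. A geodesic space $(\M,d)$ is a \emph{Busemann space} if $t\mapsto d(\xi(t),\zeta(t))$ is convex for all geodesics $\xi,\zeta$. Equivalently, $(s,t)\mapsto d(\xi(s),\zeta(t))$ is always convex on $[0,1]^2$. Any two points $x,y$ then have a unique midpoint $\md xy$, and
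\begin{equation}\label{eq:conical}
d\left(\md xy,\md{x'}{y'}\right)\le\tfrac12d(x,x')+\tfrac12d(y,y').
\end{equation}
Every $CAT(0)$ space is a Busemann space. It satisfies in addition \cite{bh,sturm}
\begin{align}
d^2\left(\md xy,z\right)&\le\tfrac12d^2(x,z)+\tfrac12d^2(y,z)-\tfrac14d^2(x,y),\label{eq:bt}\\
d^2(x,y')+d^2(y,x')&\le d^2(x,x')+d^2(y,y')+d^2(x,y)+d^2(x',y').\label{eq:quad}
\end{align}
All data spaces are assumed to have at least two points.

\section{Algorithm}\label{sec:algo}

We study the Random Pairwise Midpoint algorithm of \cite{bj}. Its state is $X_k=(X_v(k))_{v\in V}\in\M^N$. Step $k$ sets
\[
X_{V_k}(k)=X_{W_k}(k)=\md{X_{V_k}(k-1)}{X_{W_k}(k-1)}
\]
and leaves the other values unchanged.

\section{Convergence results}\label{sec:conv}

\begin{defn}
The \emph{variance} and the \emph{disagreement} of $x\in\M^N$ are
\[
\sigma^2(x)=\frac1N\sum_{v<w}d^2(x_v,x_w),\qquad \Delta(x)=\sum_{\{v,w\}\in E}p_{vw}\,d^2(x_v,x_w).
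\]
Let $\gamma(G,\M)$ be the supremum of $\sigma^2/\Delta$ over nonconstant states. The \emph{gossip time} $\tau(G,\M)$ is the least $k$ such that $\E\sigma^2(X_k)\le\frac14\sigma^2(X_0)$ for every initial state.
\end{defn}

By the Markov property, $\E\sigma^2(X_{r\tau})\le4^{-r}\sigma^2(X_0)$. The number $1/\gamma(G,\R)$ is the spectral gap of the Laplacian with weights $p_{vw}$, and $1/\gamma(G,\M)$ is its nonlinear analogue. One has $\gamma(K_N,\M)=(N-1)/2$ for every $\M$, and $\gamma(G,\R)\le CN$ for the LPS graphs.

\subsection{$CAT(0)$ spaces}

\begin{prop}\label{prop:gap}
If $\M$ is $CAT(0)$, then $\frac14\gamma(G,\M)\le\tau(G,\M)\le5\gamma(G,\M)$.
\end{prop}
\begin{proof}
The upper bound uses the computation of \cite{bj}. Summing \eqref{eq:bt} over the inactive agents shows that a step lowers $\sigma^2$ by at least half the squared distance between the two active values. Hence $\gamma\ge1/2$ and
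\begin{equation}\label{eq:decay}
\E\sigma^2(X_k)\le\Big(1-\frac1{2\gamma}\Big)^k\sigma^2(X_0),
\end{equation}
so $\tau\le\lceil2\gamma\log4\rceil\le5\gamma$.

For the lower bound, start from $x$ and put $S_k=\sum_vd^2(X_v(k),x_v)$. Suppose that $v,w$ hold $y,y'$ and move to the midpoint $m$. By \eqref{eq:bt} and then \eqref{eq:quad},
\[
d^2(m,x_v)+d^2(m,x_w)\le d^2(y,x_v)+d^2(y',x_w)+\tfrac12d^2(x_v,x_w).
\]
Thus $\E S_k\le k\Delta(x)/2$. The triangle inequality gives $\sigma(x)\le\sigma(X_k)+\sqrt{2S_k}$. Taking $L^2$ norms at $k=\tau$ yields $\sigma(x)\le\frac12\sigma(x)+\sqrt{\tau\Delta(x)}$.
\end{proof}

\begin{thm}[Speed in $CAT(0)$ spaces]\label{thm:cat}
For every network $G$ and every $CAT(0)$ space $\M$,
\[
\tau(G,\M)\le C(\log N)^2\,\tau(G,\R).
\]
For each LPS graph $G$, some complete $CAT(0)$ space satisfies $\tau(G,\M)\ge c(\log N)^2\tau(G,\R)$.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:gap} we may replace $\tau$ by $\gamma$. Every $N$-point metric space embeds in a Hilbert space with distortion at most $C\log N$ \cite{bourgain}, and Hilbert spaces have the same $\gamma$ as $\R$. This proves the first claim.

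For the second we use the cone of \cite{kondo}. The girth $g$ of an LPS graph is of order $\log N$. With edges of length $2\pi/g$ the graph is $CAT(1)$, so its Euclidean cone is $CAT(0)$ \cite[II.3.14]{bh}. Place $x_v$ at radius $1$ in direction $v$. Then $\Delta(x)\le(2\pi/g)^2$. At least half of the pairs of vertices are at graph distance at least $c\log N$, so $\sigma^2(x)\ge cN$.
\end{proof}

\subsection{Busemann spaces and couplings}

\begin{defn}[History]
The \emph{history} of $T$ steps is the following graph. Its \emph{nodes} are an initial node for each agent, at time $0$; the steps $1,\dots,T$; and a final node for each agent, at time $T+1$. For each agent, consecutive nodes involving that agent are joined by a \emph{link}. Time points upward, so each step has two links below it and two above it. The \emph{descending walk} repeatedly follows a uniformly chosen link below its current node, and stops at an initial node.
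\end{defn}

Given the history, let $q_a(\ell)$ be the probability that the descending walk from node $a$ traverses link $\ell$. We write $q_a(j,w)$ when $\ell$ is the link of agent $w$ that covers the time interval $[j,j+1]$. If $a$ has time $t$, then $q_a(j,\cdot)$ vanishes for $j\ge t$ and is a probability vector for $j<t$. For $1\le j<t$, the vector $q_a(j-1,\cdot)$ is obtained from $q_a(j,\cdot)$ by averaging the coordinates $V_j$ and $W_j$. This is real-valued gossip, run backward. It preserves the uniform vector, so the walk from a uniformly chosen final node visits any given step with probability $2/N$.

\begin{defn}[Fair coupling]
Represent each step by a copy of $[0,1]$, whose two ends stand for the two links below it. A walker that enters a step is placed at $1/2$. When it reaches an end, it descends the corresponding link. It stops when it enters an initial node.

A \emph{fair coupling} for agents $u\ne v$ is a random motion of two walkers started at the final nodes of $u$ and $v$. At the first move, each descends its only link. At every later move, the walkers that have not stopped jump within their intervals. Each jump has mean zero given the past of both walkers, and at least one walker reaches an end. The walkers \emph{meet} if they stop at the same initial node.

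Let $\mu(u,v)$ be the infimum, over fair couplings, of the probability of not meeting.
\end{defn}

A fair coupling may depend on the entire history, and may keep one walker waiting while the other moves. We shall use three facts, which follow from optional stopping.
\begin{enumerate}
\item[(F1)] When a walker has just entered a node, its future path is, given the past of both walkers, a descending walk from that node.
\item[(F2)] At any time, an event about the future path of one walker has conditional probability at most twice its probability for the descending walk from the current node.
\item[(F3)] Let $\Lambda$ be the sum of the numbers of links traversed by the two walkers. There are at most $\Lambda$ moves. If $(u,v)$ is a uniformly chosen pair of distinct agents, then $\E\Lambda=2+4T/N$.
\end{enumerate}

\begin{thm}[Exact worst case]\label{thm:exact}
For every $\varepsilon\in(0,1)$ there is a complete separable Busemann space $\B_\varepsilon$ of diameter at most $1$, with points $e_1,e_2,\dots$, such that the following holds for every network, every history and all $u\neq v$.
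\begin{enumerate}
\item[(i)] In every Busemann space, $d(X_u(T),X_v(T))\le\mu(u,v)\diam(X_0)$.
\item[(ii)] In $\B_\varepsilon$, if $X_0=(e_1,\dots,e_N)$, then $d(X_u(T),X_v(T))\ge(1-\varepsilon)\mu(u,v)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), map the interval of each step onto the geodesic between the two values merged at that step. Under a fair coupling, the distance between the images of the walkers is a submartingale. It starts at $d(X_u(T),X_v(T))$. It ends at $0$ if they meet, and at most at $\diam(X_0)$ otherwise. Part (ii) is proved in the Appendix.
\end{proof}

From now on $\B=\B_{1/10}$. Suppose that
\begin{equation}\label{eq:goal}
\E\mu(u,v)\ge0.9,
\end{equation}
where the expectation is over the history and a uniformly chosen pair $u\ne v$. For the initial state in (ii), Jensen's inequality then gives
\[
\E\sigma^2(X_T)\ge0.81^2\,\frac{N-1}2>\frac14\sigma^2(X_0).
\]
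To prove $\tau(G,\B)>T_0$, it therefore suffices to check \eqref{eq:goal} for all $T\le T_0$.

\subsection{Lower bound for dense networks}

Put $\theta=100/\sqrt\delta$. A \emph{target} is an ordered pair $(\ell,\ell')$ formed by the two links above a step. It is \emph{exposed} to a pair of nodes $(a,b)$ if $q_a(\ell)\ge\theta$ and $q_b(\ell')\ge\theta$. A \emph{route} of length $m$ is a sequence $(a_n,b_n)_{0\le n\le m}$ that starts at the final nodes of $u,v$, and in which each coordinate either stays in place or descends one link at each move. The next lemma shows that no route, even one chosen with knowledge of the history, exposes many targets.

\begin{lem}\label{lem:targets}
Fix $u\ne v$ and $m\ge1$. The probability that some target is exposed to $(a_0,b_0)$ is at most $0.004$. With probability at least $1-2e^{-2m}$, at most $40m$ targets are exposed along each route of length $m$.
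\end{lem}
\begin{proof}
Encode a move of one coordinate by one of three instructions: stay, follow the link of $V_j$ below the current step $j$, or follow the link of $W_j$. At a final node, the last two mean following its only link. At an initial node, all three mean staying. Routes are then described by $9^m$ words that do not depend on the history.

Fix a word. Let $Z$ count the steps $j$ such that, for some $n$,
\[
q_{a_n}(j,V_j)\ge\theta\quad\text{and}\quad q_{b_n}(j,W_j)\ge\theta.
\]
Define $Z'$ by exchanging $a_n$ and $b_n$. The route exposes $Z+Z'$ targets.

Call step $j$ \emph{spreading for $n$} if $q_{a_n}(j,V_j)\ge\theta$ and $q_{a_n}(j,W_j)\le\theta/4$. The quantity $\sum_w\min\{q_{a_n}(j,w),\theta/2\}$ lies in $[0,1]$. By concavity it does not decrease as $j$ decreases, and a spreading step raises it by at least $\theta/4$. Hence, if $s_j$ is the number of $n$ for which $j$ is spreading,
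\begin{equation}\label{eq:spread}
\sum_js_j\le4(m+1)/\theta.
\end{equation}

Reveal the steps in the order $T,T-1,\dots,1$. All the vectors $q_{a_n}(j,\cdot)$ and $q_{b_n}(j,\cdot)$ are determined by the steps after $j$. Condition on those steps and on $V_j$. Let $r$ be the number of $n$ with $q_{a_n}(j,V_j)\ge\theta$, let $I_j$ indicate that $j$ is counted in $Z$, and put $\lambda=1/(\theta\delta)\le1/100$. If $r=0$ then $I_j=s_j=0$. Otherwise, since $W_j$ is uniform among at least $\delta$ agents,
\[
\E I_j\le\min\{1,\lambda r\},\qquad 0\le s_j\le r,\qquad \E s_j\ge(1-4\lambda)r\ge r/2.
\]
Convexity of the exponential gives
\[
\E e^{-\lambda s_j}\le1-\tfrac12(1-e^{-\lambda r})\le1-0.3\min\{1,\lambda r\}.
\]
As $e^{1/4}-1<0.3$, it follows that $\E\exp(I_j/4-\lambda s_j)\le1$. Iterating this conditional bound and using \eqref{eq:spread}, we obtain
\[
\E e^{Z/4}\le\exp\Big(\frac{4(m+1)}{\theta^2\delta}\Big)=e^{(m+1)/2500}.
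\]
The same holds for $Z'$, and also for $m=0$. In that case Jensen's inequality gives $\E(Z+Z')\le8/2500$, which proves the first claim. For the second, Markov's inequality and a union bound leave a failure probability of at most $2\cdot9^me^{-5m+(m+1)/2500}\le2e^{-2m}$.
\end{proof}

\begin{thm}[Dense networks]\label{thm:dense}
Every network of minimum degree $\delta$ satisfies
\[
\tau(G,\B)\ge cN\sqrt\delta.
\]
\end{thm}
\begin{proof}
If $T\le N/100$, at least $96\%$ of the pairs consist of two agents that were never active, so \eqref{eq:goal} holds. This settles the case of bounded $\delta$. We may thus assume that $m=\lfloor10^{-6}\sqrt\delta\rfloor$ is at least $1000$. We prove \eqref{eq:goal} for $T\le Nm/1000$.

For each history and each pair $u\ne v$, choose any fair coupling. Let $\alpha_n,\beta_n$ be the nodes of the walkers after $n$ moves. A target $(\ell,\ell')$ is \emph{realized} if the first walker traverses $\ell$ and the second traverses $\ell'$, possibly at different moves. If the walkers meet, they enter the highest common node of their paths through different links, so some target is realized.

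Put $M_n(\ell)=1$ if the first walker has traversed $\ell$ by move $n$, and $M_n(\ell)=q_{\alpha_n}(\ell)$ otherwise. This quantity changes only when that walker descends, and $M_n\le2M_{n-1}$. Define $M'_n$ likewise for the second walker. Say that $(\ell,\ell')$ is \emph{activated} at the first $n$ for which $M_n(\ell)\ge\theta$ and $M'_n(\ell')\ge\theta$. Every realized target is activated.

Suppose that a target is activated at $n\ge1$. One of the two quantities, say $M(\ell)$, has just crossed $\theta$. The first walker has therefore just entered a node, and $M_n(\ell)<2\theta<1$. By (F1), the conditional probability that the target will be realized is less than $2\theta$.

A target activated at move $n$ is either exposed to $(\alpha_n,\beta_n)$ or contains a link that the corresponding walker has already traversed. There are at most $\Lambda$ targets of the second kind. Hence, if $\Lambda\le m$ and the second conclusion of Lemma~\ref{lem:targets} holds, at most $41m$ targets are ever activated.

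List the targets activated at moves $n\ge1$ in order of activation, breaking ties by a fixed rule. The probability that one of the first $41m$ is realized is at most $82m\theta$. By Lemma~\ref{lem:targets} and (F3),
\[
\P[\text{meet}]\le0.004+2e^{-2m}+\frac{2+4T/N}{m}+82m\theta\le0.02.
\]
The couplings were arbitrary, so \eqref{eq:goal} follows.
\end{proof}

\begin{rem}
The random order of the exchanges is essential. If $N=2^r$, using the edges of a hypercube in $K_N$ one direction at a time gives exact consensus after $rN/2$ exchanges, in any space with unique midpoints.
\end{rem}

\subsection{Lower bound for sparse networks}

A polynomial loss also occurs in bounded degree, on the graphs of Theorem~\ref{thm:cat}.

\begin{thm}[Sparse networks]\label{thm:sparse}
All sufficiently large LPS graphs satisfy $\tau(G,\B)\ge N^{1+c}$, whereas $\tau(G,\R)\le CN$.
\end{thm}
\begin{proof}
The bound for $\R$ follows from Proposition~\ref{prop:gap}. Let $g$ be the girth and $R=\lfloor g/20\rfloor$. Locate step $j$ at the vertex $V_j$, and an initial or final node at its agent. For a node $a$, let $h(a)$ be the maximum, over vertices $w$ at distance at least $2R$ from $a$, of the probability that the descending walk from $a$ visits a node involving $w$. It is a function of the history, and vanishes at initial nodes. We claim that, for some $c_1>0$ and every step or final node $a$,
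\begin{equation}\label{eq:h}
\E h(a)\le C(T/N+\log N)N^{-c_1}.
\end{equation}

Let $a$ have time $t$, and put $s=\lfloor RN/11\rfloor$. Since $G$ is regular, each step involves a given agent with probability $2/N$. Averaged over the history, the probability that the walk visits at least $R$ steps with times in $[t-s,t-1]$ is thus at most $\binom sR(2/N)^R\le2^{-R}$. If it visits fewer, it can reach $w$ only at a node of time at most $t-s-1$, and we may assume $t-s-1\ge0$. Each such node is visited with probability at most $2Q$, where $Q=\|q_a(t-s-1,\cdot)\|_\infty$, because averaging does not increase the maximum. By \eqref{eq:decay} for real data,
\[
\|Q\|_{L^2}\le1/N+e^{-s/(4\gamma(G,\R))}\le CN^{-c}.
\]
By Chernoff's bound, the largest number of nodes involving one agent has $L^2$ norm at most $C(T/N+\log N)$. The Cauchy--Schwarz inequality gives \eqref{eq:h}.

Now take any fair couplings, with nodes $\alpha_n,\beta_n$, and let $r_n$ be the graph distance between their locations. In one move each location follows a path of length at most $2$, through the agent of the link used, so $|r_{n+1}-r_n|\le4$. For a uniform pair $u\ne v$ we have $\P[r_0<4R]=o(1)$, since $N\ge5^{g/2-1}$.

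Suppose that $r_0\ge4R$ and that the walkers meet. Let $n$ be the last move with $r_n\ge4R$, so that $r_n<4R+4$. Let $w_n$ be a middle vertex, chosen by a fixed rule, of the shortest path between the two locations. It is at distance at least $2R$ from both. Lift that path and the subsequent motion to the covering tree of $G$. Since $4R+8<g/2$, the distance between the lifts remains equal to the distance in $G$, and the lifts meet. One of them must pass through the lift of $w_n$. Hence one walker visits a node involving $w_n$ after move $n$.

For a fixed $n$ with $4R\le r_n<4R+4$, this last event has conditional probability at most $2h(\alpha_n)+2h(\beta_n)$, by (F2). Bound $h(\alpha_n)$ by the sum of $h$ over the whole path of the first walker, and similarly for the second. Each such sum has expectation at most $(1+2T/N)\max_a\E h(a)$. Summing over $n\le m$ and using (F3) and \eqref{eq:h},
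\[
\P[\text{meet}]\le o(1)+\frac{2+4T/N}m+Cm\,(T/N+\log N)^2N^{-c_1}.
\]
With $m=\lceil N^{2c_1/5}\rceil$, this tends to $0$ uniformly over $T\le N^{1+c_1/5}$.
\end{proof}

\subsection{Upper bounds}

In this subsection $\M$ is an arbitrary Busemann space.

\begin{lem}\label{lem:mix}
Let $X_0=x$, $\varrho\ge\diam(x)$ and $L'=\lceil3\log_2N\rceil\,\tau(G,\R)$. Then
\[
\E\diam(X_{L'})\le\varrho-\frac1{8N^2}\sum_{v,w\in V}\big(\varrho-d(x_v,x_w)\big).
\]
\end{lem}
\begin{proof}
Let $P$ be the stochastic matrix by which the same $L'$ steps act on real data. By \eqref{eq:conical} and induction, $d(X_u(L'),z)\le\sum_vP_{uv}d(x_v,z)$ for every $z$. Using this twice,
\[
\varrho-d(X_u(L'),X_{u'}(L'))\ge\sum_{v,w}P_{uv}P_{u'w}\big(\varrho-d(x_v,x_w)\big).
\]
The definition of $\tau(G,\R)$ gives $\E\sum_u(P_{uv}-1/N)^2\le N^{-6}$ for each $v$. All entries of $P$ are therefore at least $1/(2N)$ with probability at least $1-4N^{-3}\ge1/2$.
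\end{proof}

The diameter never increases, and $\frac12\diam^2\le\sigma^2\le\frac N2\diam^2$. Consequently, if $k$ steps multiply the expected diameter by at most $1-\eta$ from every initial state, then
\begin{equation}\label{eq:blocks}
\tau(G,\M)\le k\lceil\eta^{-1}\log(4N)\rceil.
\end{equation}
The terms $v=w$ in Lemma~\ref{lem:mix} allow $\eta=1/(8N)$, so that
\begin{equation}\label{eq:general}
\tau(G,\M)\le CN(\log N)^2\,\tau(G,\R).
\end{equation}

\begin{rem}
In a normed space the state is exactly $Px$. After $C\tau(G,\R)\log N$ steps, the entries of $P$ are within $N^{-10}$ of $1/N$ in $L^2$, so the loss is at most of order $\log N$.
\end{rem}

On $K_N$ we can gain a factor close to $\sqrt N$ over \eqref{eq:general}, by steering both walkers toward a common ancestor.

\begin{lem}\label{lem:birthday}
Let $G=K_N$ with $N$ large, $L=\lceil6N\log N\rceil$ and $\varrho=\diam(X_0)$. For $u\neq v$,
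\[
\E\,d(X_u(L),X_v(L))\le\Big(1-\frac1{20\sqrt L}\Big)\varrho.
\]
\end{lem}
\begin{proof}
For two nonfinal nodes, let $J\in\{0,1,\dots,\infty\}$ be the least $i$ such that some step can be reached from both by descending at most $i$ links. The values at the two nodes are then within $(1-2^{-J})\varrho$. Indeed, all values ever produced are within $\varrho$ of each other, so the claim follows by induction from \eqref{eq:conical}. If one of the two paths has length zero, we write the value $x$ at its node as $\md xx$.

Let $J_t$ be this quantity for the latest nodes of $u$ and $v$ at time $t$, and put $\pi_i=\P[J_L\le i]$. It suffices to prove $\E2^{-J_L}\ge1/(20\sqrt L)$. The law of $J_t$ does not depend on $u\neq v$. Moreover $\P[J_t\le i]\le\pi_i$ for $t\le L$, since the last $t$ steps have the same law as the first $t$.

Let $K$ be the least integer with $4^K\ge100L$. Explore the steps $L,L-1,\dots,1$, starting with one marked agent, of label $0$. Suppose that exactly one agent of the current step is marked, with label $i$. If $i<K-1$, mark both agents with label $i+1$. If $i=K-1$, remove the mark. If instead both agents are marked, declare a \emph{collision} and remove all marks.

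At a collision, the two lines of descent split at some step $a$, at a depth $i\le K-2$ in the explored binary tree. The two nodes just below $a$ then have $J\le K-2-i$. There are $2^i$ possible sequences of choices leading to $a$. For each, the step reached and its agents are determined without revealing earlier steps. Therefore
\begin{equation}\label{eq:coll}
\P[\text{collision}]\le\sum_{i=0}^{K-2}2^i\pi_{K-2-i}\le2^{K-1}\,\E2^{-J_L}.
\end{equation}

We next show that a collision is likely. Let $n_j$ be the number of marks just before step $j$ is explored, and let $H$ count the steps involving a marked agent. Put $S=\sum_jn_j$ and $Q=\sum_jn_j(n_j-1)$. Each of the following events has probability at most $1/8$.
\begin{enumerate}
\item \emph{Some mark remains at the end.} Each step multiplies the expectation of $\sum_{\text{marks}}4^{-\text{label}}$ by at most $1-1/N$. The probability is thus at most $4^Ke^{-L/N}\le400LN^{-6}$.
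\item \emph{One has $2^He^{-2S/N}\ge8$.} Step $j$ involves a mark with conditional probability at most $2n_j/N$, so this variable has mean at most $1$.
\item \emph{There is no collision and $e^{Q/N^2}\ge8$.} Step $j$ is a collision with conditional probability at least $n_j(n_j-1)/N^2$, so $\E[e^{Q/N^2};\text{no collision}]\le1$.
\end{enumerate}
Suppose that there is no collision and that the first two events fail. Then $H=2^K-1$, and for large $N$ we get $S\ge N2^K/4\ge2L$. By the Cauchy--Schwarz inequality,
\[
Q\ge S^2/L-S\ge S^2/(2L)\ge\tfrac{100}{32}N^2>N^2\log8,
\]
so the third event occurs. Hence $\P[\text{collision}]\ge5/8$, and \eqref{eq:coll} gives $\E2^{-J_L}\ge2^{-K}\ge1/(20\sqrt L)$.
\end{proof}

\begin{thm}[Speed on the complete graph]\label{thm:complete}
For every $N\ge2$,
\[
cN^{3/2}\le\tau(K_N,\B)\le\sup_{\M\ \mathrm{Busemann}}\tau(K_N,\M)\le CN^{3/2}(\log N)^{5/2}.
\]
\end{thm}
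\begin{proof}
The lower bound is Theorem~\ref{thm:dense}. For large $N$, apply Lemma~\ref{lem:birthday} and then Lemma~\ref{lem:mix}, with the same $\varrho$. A block of $L+L'\le CN\log N$ steps multiplies the expected diameter by at most $1-1/(160\sqrt L)$, and \eqref{eq:blocks} concludes. Bounded $N$ is covered by \eqref{eq:general}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Convexity of the metric is enough for midpoint gossip to converge, but not for it to converge at the speed predicted by the spectral gap. The $CAT(0)$ inequality preserves that speed up to a sharp factor $\log^2N$. Under Busemann's condition, the worst case is instead an optimal coupling problem, and its exponent on the complete graph is $3/2$. We have not determined the power of the logarithm in Theorem~\ref{thm:complete}. Nor do we know the largest ratio $\tau(G,\M)/\tau(G,\R)$ over all networks and Busemann spaces, which our results place between $c\sqrt N$ and $CN\log^2N$.

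\appendix[The extremal Busemann space]

We prove Theorem~\ref{thm:exact}(ii). We first attach segments freely and give them the largest convex pseudometric. We then perturb it so that geodesics become unique in the completion.

\subsection{The free complex}

Let $\F_0=\{e_1,e_2,\dots\}$ be a set of \emph{generators}. Obtain $\F_n$ from $\F_{n-1}$ by attaching, for each ordered pair $(x,y)\in\F_{n-1}^2$, a new copy of $[0,1]$ with $0$ glued to $x$ and $1$ glued to $y$. The case $x=y$ is allowed. The resulting maps $\xi:I_\xi=[0,1]\to\F_n$ are the \emph{segments of stage $n$}. A generator counts as a segment of stage $0$, whose parameter set $I_\xi$ is a point. Each point of $\F=\bigcup_n\F_n$ lies in the relative interior of exactly one segment, its \emph{carrier}.

We define $D(\xi(s),\zeta(t))$ on each \emph{cell} $I_\xi\times I_\zeta$, by induction on the sum of the two stages, so that it is continuous and convex on the cell. Put $D(e_i,e_j)=1$ if $i\ne j$, and $0$ if $i=j$. On the relative boundary of any other cell, $D$ is already defined, is continuous, and is convex on each side. Extend it by its convex envelope:
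\begin{equation}\label{eq:D}
D(\xi(s),\zeta(t))=\min\E\,D(\xi(S),\zeta(S')),
\end{equation}
where the minimum is over finitely valued random points $(S,S')$ of the relative boundary with mean $(s,t)$.

By Carath\'eodory's theorem and compactness, the minimum is attained and is a lower semicontinuous convex function of $(s,t)$. Such a function on a polytope is continuous. It agrees with the boundary values, because these are convex on each side. This completes the induction. The same induction shows that $D$ is symmetric, takes values in $[0,1]$, and satisfies $D(x,x)=0$.

\begin{lem}\label{lem:metric}
$D$ is a pseudometric, and $D(\xi(s),\xi(t))=|s-t|\,D(\xi(0),\xi(1))$ on every segment of positive stage.
\end{lem}
\begin{proof}
At a relatively interior point of a cell of positive dimension, $D$ is affine in some nonzero direction. Indeed, it is affine on the convex hull of the support of a minimizer in \eqref{eq:D}, and the point lies in the relative interior of that hull.

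We show that $f=D(x,z)-D(x,y)-D(y,z)$ is nonpositive on each product of three segments, by induction on the sum of their stages. This is clear for three generators. Otherwise, suppose that the maximum of $f$ is positive. By induction, all maximizers lie in the relative interior of the product. Choose one, $(x,y,z)$, that is an extreme point of their convex hull.

There is a nonzero direction along which both $D(x,y)$ and $D(y,z)$ are affine near this point. If $y$ is a generator, move one of $x,z$ that is not a generator. If $y$ is not a generator, take affine directions $(\alpha,\beta)$ for $(x,y)$ and $(\beta',\kappa)$ for $(y,z)$. Use $(\alpha,0,0)$ if $\beta=0$, use $(0,0,\kappa)$ if $\beta'=0$, and use $(\alpha/\beta,1,\kappa/\beta')$ otherwise. Along this direction $f$ is locally convex, hence locally constant. This contradicts extremality.

For $s<t$, write $(s,t)=(t-s)(0,1)+(1-t)(0,0)+s(1,1)$. Convexity gives $D(\xi(s),\xi(t))\le(t-s)D(\xi(0),\xi(1))$, and the triangle inequality forces equality.
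\end{proof}

Any two segments of positive stage satisfy
\begin{equation}\label{eq:cont}
D(\xi(t),\zeta(t))\le(1-t)D(\xi(0),\zeta(0))+tD(\xi(1),\zeta(1)).
\end{equation}
By induction on the stage, the countably many points built with rational parameters only are therefore dense in $\F$.

A map $\varphi$ from $\F$ to a Busemann space is \emph{affine} if it sends each segment to a geodesic. Any choice of the points $\varphi(e_i)$ extends to a unique affine map. If these points have diameter $\varrho<\infty$, induction using \eqref{eq:D} gives
\begin{equation}\label{eq:lip}
d(\varphi(x),\varphi(y))\le\varrho\,D(x,y).
\end{equation}

\subsection{Separation by Hadamard manifolds}

A \emph{Hadamard manifold} is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Let $\mathcal C_0$ be the set of functions $h\circ\varphi$, where $\varphi$ is an affine map from $\F$ to a Hadamard manifold taking finitely many values on the generators, and $h$ is smooth. These functions are bounded. Let $\mathcal C$ be the uniform closure of $\mathcal C_0$. Products of Hadamard manifolds are Hadamard, so $\mathcal C$ is a closed algebra containing the constants. It is therefore stable under finite maxima and minima.

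Call a function on $\F$ \emph{convex} if it is continuous and convex on each segment. For bounded $f$, let $\conv f$ be the supremum of its convex minorants. Induction on the stage gives the following maximum principle. If $f$ is continuous on each segment, $f\le b$ on the generators, and $f$ is locally convex along segments wherever $f>b$, then $f\le b$ everywhere.

The next proof combines conformal deformation by a convex function, which preserves nonpositive curvature (see \cite{ls}), with the penalization method for obstacle problems (see \cite{ek}).

\begin{lem}\label{lem:envelope}
If $f\in\mathcal C$, then $\conv f\in\mathcal C$.
\end{lem}
\begin{proof}
The map $\conv$ is $1$-Lipschitz for the uniform norm, so we may take $f=h\circ\varphi\in\mathcal C_0$, with $\varphi$ valued in $(M,g)$. The image of $\varphi$ is bounded. After adding a constant and cutting off, we may assume that $h\ge0$ has compact support. Let $H=\sup\|\Hess h\|$, and let $r$ be the distance to a fixed point of $M$. The function $r^2$ is smooth and $\Hess r^2\ge2g$.

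\emph{The new manifold.} Fix $\eta>0$. Choose a smooth convex function $B$ on $\R$ that vanishes on $(-\infty,0]$ and has $B'=H$ on $[\eta,\infty)$. On $M\times\R$ put
\[
U(p,z)=B(z-h(p))+H^2r^2(p).
\]
Then $U\ge0$, and $U$ is convex because $\Hess U\ge-B'\Hess h+2H^2g\ge0$. For small $\kappa>0$, set
\[
g_0=g+\kappa\,dz^2,\qquad\psi=\kappa U,\qquad\tilde g=e^{2\psi}g_0.
\]
The metric $\tilde g$ is complete. On the plane spanned by $g_0$-orthonormal vectors $v_1,v_2$, its curvature is
\[
e^{-2\psi}\Big(K_{g_0}-\sum_{i=1}^2\Hess\psi(v_i,v_i)+\sum_{i=1}^2d\psi(v_i)^2-|\nabla\psi|_{g_0}^2\Big)\le0.
\]
So $(M\times\R,\tilde g)$ is Hadamard. Let $(p,z)$ be the affine map from $\F$ to this manifold that sends $e_i$ to $(\varphi(e_i),f(e_i))$. Then $z\in\mathcal C_0$. We show that $z$ is close to $\conv f$.

\emph{Its geodesics.} Put $\Theta=r^2(p)+z^2$, and let $R$ exceed its values on the generators. A $\tilde g$-geodesic $\omega=(p,z)$ satisfies
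\[
\nabla_t\omega'=-2(\psi\circ\omega)'\,\omega'+|\omega'|_{g_0}^2\nabla\psi,\qquad \nabla\psi=\big(\kappa\nabla_pU,\;B'(z-h(p))\big),
\]
where the connection and gradient are those of $g_0$. Write $w^2=|p'|^2+z'^2$. On the compact set $\{\Theta\le R+1\}$ we obtain
\begin{equation}\label{eq:geo}
|\nabla_tp'|=O(\kappa w^2),\qquad z''=B'(z-h(p))\,|p'|^2+O(\kappa w^2).
\end{equation}
Here and below, the implied constants do not depend on $\kappa$. Since $h\ge0$, we have $zB'(z-h(p))\ge0$. Thus $\Theta''\ge2w^2-O(\kappa w^2)\ge w^2$ on that set, for small $\kappa$. The set $\{\Theta\le R\}$ is then closed, connected and locally convex for $\tilde g$, hence convex \cite[II.4.14]{bh}. It contains the image of $\F$.

\emph{The approximation.} By \eqref{eq:geo} and $\Theta''\ge w^2$, there is a constant $A$, independent of $\kappa$, such that the following hold along every segment.
\begin{enumerate}
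\item[(a)] $d_M(p,\varphi)+A\kappa\Theta$ is convex.
\item[(b)] $z+A\kappa\Theta$ is convex.
\item[(c)] $z-h(p)+A\kappa\Theta$ is locally convex where $z-h(p)>\eta$.
\item[(d)] $-z+A\kappa\Theta$ is locally convex where $z<h(p)$.
\end{enumerate}
For (a), compare the curve $p$ with its tangent $g$-geodesic. Since $d_M$ is convex, and $1$-Lipschitz in each variable, the lower symmetric second derivative of $d_M(p,\varphi)$ is at least $-|\nabla_tp'|$. For (c), use $B'=H$ and $(h\circ p)''\le H|p'|^2+O(\kappa w^2)$.

The maximum principle and (a) give $d_M(p,\varphi)=O(\kappa)$, hence $h(p)=f+O(\kappa)$, uniformly on $\F$. Applied to (c) with $b=\eta+A\kappa R$, it gives $z\le f+\eta+O(\kappa)$. By (b), it follows that
\[
z\le\conv f+\eta+O(\kappa).
\]
Conversely, let $f_0\le f$ be convex, and put $b=\sup|f-h(p)|+A\kappa R$. The function $f_0-z+A\kappa\Theta$ is at most $b$ on the generators. Wherever it exceeds $b$ we have $z<h(p)$, so it is locally convex there by (d). Hence $f_0\le z+b$, and $\conv f\le z+O(\kappa)$. Choosing first $\eta$ and then $\kappa$ small proves the lemma.
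\end{proof}

\begin{lem}\label{lem:dist}
For every $x\in\F$, the function $D(x,\cdot)$ belongs to $\mathcal C$.
\end{lem}
\begin{proof}
If $x$ is a generator, $D(x,\cdot)$ is itself an affine map to $\R$. Otherwise let $x=\xi(s)$, where $\xi$ is its carrier, and assume the claim for $\xi(0)$ and $\xi(1)$. For $\lambda\in\R$ put
\[
f_\lambda=\min\{D(\xi(0),\cdot),\,D(\xi(1),\cdot)-\lambda\},\qquad
F_\lambda=\min_{t\in[0,1]}\big(D(\xi(t),\cdot)-\lambda t\big).
\]
The function $F_\lambda$ is convex, being a partial minimum of a function that is convex and continuous on cells, and $F_\lambda\le f_\lambda$. If $f_0\le f_\lambda$ is convex, then $f_0(y)+\lambda t\le D(\xi(t),y)$, by \eqref{eq:D} and induction on the stage of the carrier of $y$. Thus $F_\lambda=\conv f_\lambda$, which belongs to $\mathcal C$ by Lemma~\ref{lem:envelope}.

Since $t\mapsto D(\xi(t),y)$ is convex and $1$-Lipschitz, $D(x,\cdot)=\max_{|\lambda|\le1}(F_\lambda+\lambda s)$. This maximum is a uniform limit of maxima over finitely many $\lambda$.
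\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

Identify the points of $\F$ at $D$-distance zero, and let $\widehat\F$ be the completion. It is separable. By \eqref{eq:cont}, limits of segments define a path $\xi_{xy}$ for all $x,y\in\widehat\F$. These paths are $D$-geodesics by Lemma~\ref{lem:metric}, and the $D$-distance between any two of them is a convex function of the parameter. By \eqref{eq:lip}, each affine map used in $\mathcal C_0$ extends continuously to $\widehat\F$, and it sends every $\xi_{xy}$ to a geodesic.

Let $(x_i)$ be a dense sequence in $\F$. For all $i,k\ge1$, Lemma~\ref{lem:dist} provides $h\circ\varphi\in\mathcal C_0$ within $1/k$ of $D(x_i,\cdot)$, and this bound extends to $\widehat\F$. The functions $D(x_i,\cdot)$ separate the points of $\widehat\F$. Hence so do these countably many maps $\varphi$. List them as $\varphi_1,\varphi_2,\dots$, rescaling their targets to make them $1$-Lipschitz. Put
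\[
\rho(x,y)^2=\sum_{j\ge1}2^{-j}d_j^2(\varphi_j(x),\varphi_j(y)),\qquad d=(1-\varepsilon)D+\varepsilon\rho,
\]
where $d_j$ is the metric of the target of $\varphi_j$. Let $\B_\varepsilon=(\widehat\F,d)$. Since $(1-\varepsilon)D\le d\le D$, this space is complete and separable, with diameter at most $1$. The paths $\xi_{xy}$ are $d$-geodesics, and the $d$-distance between any two of them is convex.

There are no other geodesics. Indeed, suppose that $d(x,z)+d(z,y)=d(x,y)$. The same equality then holds for $\rho$. By the equality case of Minkowski's inequality, there is a single $t\in[0,1]$ such that, for every $j$, the point $\varphi_j(z)$ lies at parameter $t$ on the geodesic from $\varphi_j(x)$ to $\varphi_j(y)$. Thus $\varphi_j(z)=\varphi_j(\xi_{xy}(t))$ for all $j$, and $z=\xi_{xy}(t)$. Hence $\B_\varepsilon$ is a Busemann space.

Finally, fix a history. Assign $e_w$ to the initial node of agent $w$. Assign to step $j$ the center of the segment of stage $j$ joining the points assigned to the two nodes below it. The images of these points in $\B_\varepsilon$ are the values computed by the algorithm. Let $y_u,y_v\in\F$ be the points assigned to the nodes just below the final nodes of $u,v$.

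Starting from $(y_u,y_v)$, repeatedly jump to the boundary of the current cell according to a minimizer in \eqref{eq:D}. Distinct steps use distinct segments, so this defines a fair coupling on the history. Along it $D$ is a martingale, whose final value is the indicator that the walkers do not meet. Therefore $D(y_u,y_v)\ge\mu(u,v)$, and
\[
d(X_u(T),X_v(T))\ge(1-\varepsilon)D(y_u,y_v)\ge(1-\varepsilon)\mu(u,v).
\]
This completes the proof. \hfill$\square$

\end{document}
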